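# A short proof of the price of anarchy bounds for reliability-based traffic assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Szeto and Wang (2015) bounded the price of anarchy for reliability-based user equilibrium traffic assignment. In their model, mean link travel times are polynomials with non-negative coefficients, and link standard deviations are flow independent and at most a given multiple of the free-flow times. This paper proves their whole set of bounds, under the same assumptions, by summing one elementary link inequality. The travelers' safety margin is absorbed by the constant term of each polynomial, so risk aversion never enters the nonlinear estimate. The same sum, together with two parallel-link examples, gives the exact worst-case price of anarchy of the model. The bounds carry over to network design whenever every feasible design satisfies these assumptions.

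**Keywords:** price of anarchy; reliability-based user equilibrium; travel time budget; network design

## 1. Introduction

Travelers who face uncertain travel times allow a safety margin for their trips. At a reliability-based user equilibrium (RUE), each traveler takes a path with the least travel time budget, which is the mean travel time plus a multiple of its standard deviation. A reliability-based system-optimal (RSO) assignment instead minimizes the total system travel time budget (TSTTB). The price of anarchy (PoA) compares the TSTTBs of the two assignments.

The main theorem of Szeto and Wang (2015, Theorem 1) gives a set of upper bounds on this PoA that do not depend on the network or the demands. Its proof passes through six propositions, six lemmas and three appendices. Three lines of research bear on whether a shorter proof exists:

- link-by-link proofs for deterministic assignment;
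- approximate equilibria; and
- routing with risk-averse or biased travelers.

In the first line, Correa et al. (2004, 2008) derived the deterministic bound of Roughgarden (2003) by adding up one inequality per link. Their method, including its scaling estimate for polynomials, is the basis of the proof below.

In the second line, Christodoulou et al. (2011) found the tight PoA of approximate equilibria with polynomial travel times; see also Cheng and Jiang (2026). An RUE is an approximate equilibrium for the mean travel times. Their result, multiplied by a factor for the system manager's margin, therefore gives the minimum bound of Szeto and Wang. This route inflates the entire travel time, congestion included, by the travelers' risk factor. A multiplier must then be tuned, with different answers for weak and strong risk aversion.

In the third line, Nikolova and Stier-Moses (2014) showed that the deterministic bound survives flow-independent standard deviations when the objective is the sum of the travelers' budgets. Converting between that objective and the TSTTB multiplies the bound by two risk factors, and Wang and Szeto (2020) obtained a bound of this product form for network design under cost recovery. To reach the 2015 theorem, this route needs the auxiliary objective, the conversions, and a comparison of the two formulas. For margins that add up over links, Meir and Parkes (2014) and Lianeas et al. (2015) proved related bounds on the mean total travel time. Kleer and Schäfer (2016) gave tight bounds for such margins, which for polynomials specialize to the constant $\rho_0$ of Section 3.4, and they related non-additive margins to approximate equilibria.[^1]

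[^1]: The formulas attributed to Wang and Szeto (2020) and Kleer and Schäfer (2016), and the polynomial formulas of Christodoulou et al. (2011), are recalled and have not been rechecked against the full texts. No proof below relies on a cited result.

The present proof uses the fact that the model bounds each standard deviation by a multiple of the *free-flow* time. The margin can thus be disposed of together with the constant term, before any nonlinear estimate is made. The results are as follows.

- The theorem of Szeto and Wang is proved for all of its parameter values from one link inequality. The proof needs no covariance estimates, approximate equilibria, auxiliary optimization problem, or comparison between degrees.
- The same argument yields the exact worst-case PoA of their model, without any tuning of the multiplier.
- The bounds extend to network design when all feasible designs stay within the model.

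Section 2 fixes the notation. Section 3 contains the short proof and the exact PoA. Section 4 treats network design, and Section 5 concludes.

## 2. Notation and the price of anarchy without uncertainty

Let $G(N,A)$ be a finite network with fixed positive demands between its origin-destination (O-D) pairs. A path flow is *feasible* if it is non-negative and meets the demands. Sums over $p$ run over the simple paths of all O-D pairs.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $\mathbf f,\ \mathbf h$ | Feasible path flows |
| $\mathbf v,\ \mathbf x$ | Their link flows, $v_a=\sum_{p\ni a}f_p$ and $x_a=\sum_{p\ni a}h_p$ |
| $t_a(\cdot)$ | Mean travel time function of link $a$ |
| $k_{a0}=t_a(0)$ | Free-flow time of link $a$ |
| $g_a(\cdot)=t_a(\cdot)-k_{a0}$ | Congestion delay on link $a$ |
| $C(\mathbf v)=\sum_a t_a(v_a)v_a$ | Mean total system travel time |
| $\sigma(\cdot)$ | Standard deviation |

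Fix an integer $n\ge1$. For $c>0$, the concave function $cz-z^{n+1}$ on $z\ge 0$ is stationary at $z=(c/(n+1))^{1/n}$. Hence

$$
\beta(c):=\max_{z\ge0}\,\bigl(cz-z^{n+1}\bigr)=n\left(\frac{c}{n+1}\right)^{\frac{n+1}{n}}. \tag{1}
$$

The function $\beta$ is increasing, and $\beta(1)<1$. In this notation, the deterministic PoA for polynomials of degree at most $n$ with non-negative coefficients is $1/(1-\beta(1))$ (Roughgarden, 2003).

## 3. Price of anarchy for reliability-based traffic assignment

### 3.1. Travel time uncertainty and travel time budgets

The actual travel time on link $a$ is $t_a(v_a)+\xi_a$, where the error $\xi_a$ has mean zero. Write $\sigma_a=\sigma(\xi_a)$ and $\sigma_p=\sigma\bigl(\sum_{a\in p}\xi_a\bigr)$. For $\varepsilon\ge0$, let $I_{n,\varepsilon}$ be the set of instances that satisfy two assumptions.

**A1.** The errors do not depend on the flows, and $\sigma_a\le\varepsilon k_{a0}$ for every link. Their distributions and correlations are otherwise arbitrary.

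**A2.** $t_a(v)=\sum_{m=0}^{n}k_{am}v^m$, with all $k_{am}\ge0$ and $k_{a0}>0$.

This is the class in Definition 2 of Szeto and Wang (2015), with $\varepsilon$ standing for their $\varepsilon_{\max}$.

Let $\lambda\ge0$ and $R\ge0$ measure the risk aversion of the travelers and the system manager, respectively. The budget of path $p$ and the TSTTB are

$$
b_p(\mathbf v)=\sum_{a\in p}t_a(v_a)+\lambda\sigma_p,
\qquad
TSTTB_R(\mathbf v)=C(\mathbf v)+R\,\sigma\Bigl(\sum_a v_a\xi_a\Bigr). \tag{2}
$$

A feasible flow is an RUE if every used path has the least budget among the paths of its O-D pair. The PoA of an instance is

$$
\rho_{R,\lambda}=\sup_{\mathbf v\text{ an RUE}}\ \frac{TSTTB_R(\mathbf v)}{\min_{\mathbf x}TSTTB_R(\mathbf x)},
$$

so uniqueness of the equilibrium is not needed.

Standard deviation is the $L^2$ norm of the centered variable. It therefore satisfies the triangle inequality $\sigma(\sum_i w_iX_i)\le\sum_i w_i\sigma(X_i)$ for $w_i\ge0$, whatever the correlations.

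### 3.2. Derivation of the set of upper bounds

Put $\alpha=1+\lambda\varepsilon$.

**Lemma 1.** Under A1 and A2, for every link $a$, all $v,x\ge0$ and all $0<\Phi\le1/\alpha$,

$$
\Phi\,\bigl(t_a(v)+\lambda\sigma_a\bigr)\,x\ \le\ t_a(x)\,x+\beta(\Phi)\,g_a(v)\,v. \tag{3}
$$

**Proof.** By A1, $\Phi(k_{a0}+\lambda\sigma_a)\le k_{a0}$. It thus suffices to show that

$$
\bigl(\Phi g_a(v)-g_a(x)\bigr)x\le\beta(\Phi)g_a(v)v .
$$

If $x\ge v$, the left side is at most zero because $\Phi\le1$. Otherwise $x=zv$ with $0\le z<1$, and $g_a(x)\ge z^ng_a(v)$ term by term. The left side is then at most $(\Phi z-z^{n+1})g_a(v)v$, and (1) applies. ∎

The outer inequality in the next statement is Theorem 1 of Szeto and Wang (2015).

**Theorem 1.** Let $0<\Delta<1$ and

$$
0<\Phi\le\min\left\{\frac1\alpha,\ \Bigl(\frac1{n+\Delta}\Bigr)^{n}\Bigl(\frac{n+1}{\alpha}\Bigr)^{n+1}\right\}. \tag{4}
$$

Define $\theta(\Phi)=\Phi-\beta(\alpha\Phi)=\Phi-n\bigl[\Phi(1+\lambda\varepsilon)/(n+1)\bigr]^{(n+1)/n}$. Then $\theta(\Phi)>0$, and every instance in $I_{n,\varepsilon}$ satisfies

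$$
\rho_{R,\lambda}\ \le\ \frac{1+R\varepsilon}{\Phi-\beta(\Phi)}\ \le\ \frac{1+R\varepsilon}{\theta(\Phi)}. \tag{5}
$$

**Proof.** Let $\mathbf f$ be an RUE and $\mathbf h$ any feasible flow, with link flows $\mathbf v$ and $\mathbf x$. Then

$$
\begin{aligned}
\Phi\sum_p f_p\,b_p(\mathbf v)
&\le\Phi\sum_p h_p\,b_p(\mathbf v) &&(\mathbf f\text{ uses only least-budget paths})\\
&\le\Phi\sum_a\bigl(t_a(v_a)+\lambda\sigma_a\bigr)x_a &&(\sigma_p\le\textstyle\sum_{a\in p}\sigma_a)\\
&\le C(\mathbf x)+\beta(\Phi)\sum_a g_a(v_a)v_a &&(\text{Lemma 1}).
\end{aligned} \tag{6}
$$

The first sum is at least $C(\mathbf v)$ and the last is at most $C(\mathbf v)$. Hence

$$
\bigl(\Phi-\beta(\Phi)\bigr)C(\mathbf v)\le C(\mathbf x)\le TSTTB_R(\mathbf x).
$$

The triangle inequality and A1 also give

$$
TSTTB_R(\mathbf v)\le C(\mathbf v)+R\sum_a\sigma_av_a\le(1+R\varepsilon)C(\mathbf v).
$$

Finally, the $n$th root of the second limit in (4) says that $\beta(\alpha\Phi)\le n\Phi/(n+\Delta)$. Therefore $0<\theta(\Phi)\le\Phi-\beta(\Phi)$, and the last two displays yield (5). ∎

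*Remark 1.* Lemma 1 and the lines above are the entire proof. At $\varepsilon=0$ and $\Phi=1$, the theorem is Roughgarden's bound and the proof is the deterministic argument of Correa et al. Uncertainty is handled by the first sentence of the proof of Lemma 1 and two uses of the triangle inequality.

*Remark 2.* The original proof and the approximate equilibrium route both begin by weakening A1 to $\sigma_a\le\varepsilon t_a(v_a)$. That step places $\alpha$ inside $\beta$, which is what makes the second limit in (4) and the optimization over $\Phi$ necessary. In contrast, $\Phi-\beta(\Phi)$ is positive and increasing on $(0,1]$, so $\Phi=1/\alpha$ is always the best choice in (6).

### 3.3. The minimum upper bound

For completeness, the best of the original bounds (Szeto and Wang, 2015, Theorem 2) is recovered next.

**Corollary 1.** The minimum of $(1+R\varepsilon)/\theta(\Phi)$ over the range (4) is

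$$
\begin{cases}
(1+R\varepsilon)\bigl(1/\alpha-\beta(1)\bigr)^{-1} & \text{if }\alpha^n<n+1,\\[2pt]
(1+R\varepsilon)\,\alpha^{n+1} & \text{if }\alpha^n\ge n+1.
\end{cases}
$$

**Proof.** Let $\Phi^s=(n+1)\alpha^{-(n+1)}$, so that $\theta'(\Phi)=1-(\Phi/\Phi^s)^{1/n}$. The second limit in (4) equals $\bigl(\frac{n+1}{n+\Delta}\bigr)^n\Phi^s$, which exceeds $\Phi^s$. Hence $\theta$ is largest at $\min\{1/\alpha,\Phi^s\}$. The two possible values are $\theta(1/\alpha)=1/\alpha-\beta(1)$ and $\theta(\Phi^s)=\alpha^{-(n+1)}$. ∎

### 3.4. The exact price of anarchy

The proof of Theorem 1 discards the safety margins on the left side of (6). Keeping them gives the exact worst case. Define

$$
\rho_0=\frac1{1/\alpha-\beta(1/\alpha)}=\frac{\alpha}{1-\beta(1)\,\alpha^{-1/n}},
\qquad
\rho^*=\max\{1+R\varepsilon,\ \rho_0\}, \tag{7}
$$

and note that $\alpha<\rho_0<\infty$.

**Theorem 2.** The supremum of $\rho_{R,\lambda}$ over $I_{n,\varepsilon}$ equals $\rho^*$. It is approached by parallel-link networks with independent errors.

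**Proof.** *Upper bound.* Let $\mathbf f$ be an RUE with link flow $\mathbf v$, and put

$$
F=\sum_ak_{a0}v_a,\qquad K=\sum_ag_a(v_a)v_a,\qquad S=\sum_pf_p\sigma_p .
$$

Then $0\le S\le\sum_a\sigma_av_a\le\varepsilon F$. Because $\sum_av_a\xi_a=\sum_pf_p\sum_{a\in p}\xi_a$, the triangle inequality gives $TSTTB_R(\mathbf v)\le F+RS+K$.

Moreover, $\sum_pf_pb_p(\mathbf v)=F+\lambda S+K$. Inequality (6) requires only $0<\Phi\le1/\alpha$, and at $\Phi=1/\alpha$ it reads

$$
\frac{F+\lambda S}{\alpha}+\frac K{\rho_0}\le C(\mathbf x). \tag{8}
$$

The inequality $F+RS\le\rho^*(F+\lambda S)/\alpha$ is affine in $S$. It holds at $S=0$ because $\rho^*\ge\alpha$, and at $S=\varepsilon F$ because $\rho^*\ge1+R\varepsilon$. It therefore holds in between. Adding $K\le\rho^*K/\rho_0$ and using (8) gives

$$
TSTTB_R(\mathbf v)\le\rho^*C(\mathbf x)\le\rho^*\,TSTTB_R(\mathbf x).
$$

*Lower bound.* Send unit demand over parallel links $0,1,\dots,M$ with independent errors. Give each of links $1,\dots,M$ the constant mean time $1+2/M$ and standard deviation $\varepsilon$, so that its budget is $\alpha+2/M$. Consider two choices for link 0. In both, its budget is at most $\alpha+1/M$, so the only RUE places all traffic on it.

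1. Let $t_0=1$ and $\sigma_0=\varepsilon$. The TSTTB at RUE is $1+R\varepsilon$. An even split over links $1,\dots,M$ has TSTTB $1+2/M+R\varepsilon/\sqrt M$. The ratio tends to $1+R\varepsilon$ as $M\to\infty$.

2. Let $t_0(v)=1/M+\alpha v^n$ and $\sigma_0=0$. The TSTTB at RUE tends to $\alpha$. Now place $z=(\alpha(n+1))^{-1/n}$ on link 0 and split the rest evenly over the other links. By (1), the TSTTB of this flow tends to $\alpha z^{n+1}+1-z=1-\alpha\beta(1/\alpha)=\alpha/\rho_0$. The ratio tends to $\rho_0$.

All these instances belong to $I_{n,\varepsilon}$, so the supremum is at least $\rho^*$. ∎

*Remark 1.* Constant travel times are not essential. Adding $v^n/M$ to each constant function changes neither the equilibria nor the limits.

*Remark 2.* After their Proposition 9, Szeto and Wang left open whether the PoA increases strictly with the degree. We have $\alpha/\rho_0=\min_{0\le z\le1}(\alpha z^{n+1}+1-z)$, with the minimum attained inside $(0,1)$, so $\rho_0$ increases strictly with $n$. The PoA of the class is therefore constant in $n$ while $\rho_0\le1+R\varepsilon$, and strictly increasing afterwards.

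**Example 1.** The running example of Szeto and Wang has $n=1$, $\varepsilon=0.07$, $\lambda=1$ and $R=2$. They report a PoA of 1.261 for that instance and a minimum upper bound of 1.665. By Theorem 2, the worst case for these parameters is $1.07/(1-0.25/1.07)\approx1.396$.

## 4. Price of anarchy for the reliability-based network design problem

In a network design problem (NDP), the manager also chooses link expansions $\mathbf y$ from a feasible set, such as one defined by a construction budget. The RSO-NDP minimizes the TSTTB over designs and feasible flows. The RUE-NDP further requires the flow to be an RUE of the chosen design. The PoA is the optimal value of the RUE-NDP divided by that of the RSO-NDP. The reduction below is the one used by Szeto and Wang.

**Corollary 2.** Suppose that every feasible design gives an instance in $I_{n,\varepsilon}$. Then the PoA for the RUE-NDP is at most $\rho^*$, and hence at most each bound in (5).

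**Proof.** Fix any feasible design $\mathbf y$ and feasible flow $\mathbf x$. Following Beckmann et al. (1956), minimize

$$
\sum_a\int_0^{v_a}t_a(u)\,du+\lambda\sum_p\sigma_pf_p
$$

over the compact set of feasible path flows for this design. The partial derivative with respect to $f_p$ is $b_p(\mathbf v)$, so a minimizer is an RUE. Together with $\mathbf y$, it is feasible for the RUE-NDP. By Theorem 2, its TSTTB is at most $\rho^*$ times that of $(\mathbf x,\mathbf y)$. Taking the infimum over $(\mathbf x,\mathbf y)$ proves the first claim. The second follows because $\rho^*$ is the least upper bound of the PoA over $I_{n,\varepsilon}$. ∎

The hypothesis holds when the initial network is in $I_{n,\varepsilon}$ and expansion alters only the non-negative congestion coefficients $k_{a1},\dots,k_{an}$. Setting $\varepsilon=0$ gives the bound $1/(1-\beta(1))$ for the traditional user equilibrium NDP.

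## 5. Conclusion

The upper bounds of Szeto and Wang (2015) follow, under their assumptions A1 and A2, from summing the single link inequality (3). Once the safety margin has been absorbed by the free-flow time, only the deterministic calculation remains. The same sum and two parallel-link examples show that the worst-case PoA of the model is exactly

$$
\max\left\{1+R\varepsilon,\ \frac{1+\lambda\varepsilon}{1-n(n+1)^{-(n+1)/n}(1+\lambda\varepsilon)^{-1/n}}\right\}.
$$

The effects of the manager's and the travelers' risk aversion thus combine through a maximum instead of a product.
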